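# Pointwise Minimax Rates in Anisotropic Regression without an Eigenvalue Condition on the Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guillou and Klutchnikoff (2011) expressed the minimax rate for estimating an anisotropic regression function at a point through the probabilities of small rectangles, under an eigenvalue condition on the local Gram matrix. We ask which rates can occur, over their pointwise Hölder classes on a fixed neighborhood, when these probabilities follow a power law and the eigenvalue condition is dropped. Let $d\ge2$ and let the smoothness $s_1\ge\dots\ge s_d$ satisfy $1/s_1+1/s_d\ge1$, as it does whenever $s_1\le2$. We prove that the exponents of the possible polynomial rates form an explicit closed interval. Each of these rates is realized by one fixed density at all sample sizes. For other $s$ we obtain inner and outer bounds. For $d\ge3$ and every $s$, we determine when the classical exponent is the only possible one. In the isotropic case this happens if and only if $s\le(d-1)/(d-2)$.

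**Keywords:** nonparametric regression, anisotropic Hölder spaces, degenerate design, small-ball probabilities, minimax lower bounds.

**Mathematics Subject Classification:** 62G08, 62C20.

## 1. INTRODUCTION

Let $(X^{(k)},Y_k)$, $k=1,\dots,n$, be independent pairs with
$$Y_k=f(X^{(k)})+\sigma\xi_k .$$
The $X^{(k)}$ have law $G$ with density $g$ on $(0,1)^d$, and the $\xi_k$ are standard Gaussian and independent of the design. We wish to estimate $f$ at a fixed point $t$, near which $g$ may degenerate.

In dimension one, Hall *et al.* (1997) and Gaïffas (2005) computed the rate for densities that behave like a power at $t$. Guillou and Klutchnikoff (2011), cited below as GK, treated anisotropic smoothness $s=(s_1,\dots,s_d)$. With $I(t,h)=\prod_i[t_i-h_i,t_i+h_i]$, their rate is
$$\varphi_n=\inf_h\Big\{L\sum_{i=1}^d h_i^{s_i}+\frac{\sigma}{\sqrt{n\,G(I(t,h))}}\Big\}.\tag{1}$$
This formula involves only probabilities of rectangles, and so do their Assumptions 2 and 3. Their Assumption 1 is of a different kind: it bounds from below the smallest eigenvalue of the local Gram matrix.

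For Lipschitz functions, probabilities of balls are enough (Kpotufe, 2011). For smoother functions, the available results use geometric information, such as a smooth manifold carrying the design (Bickel and Li, 2007). The closest recent work is Bertin and Klutchnikoff (2026), on density estimation over irregular domains. They replace the eigenvalue by a Christoffel function and obtain the rate predicted by the volume under a Bernstein–Markov condition. They also point out that a power law for the volume does not ensure this condition. On a ladder-shaped domain, with $1<s\le2$, they show that the risk exceeds a reference polynomial rate by a diverging factor.

Here we consider all designs with a prescribed small-ball law and ask how much of (1) survives. Formula (1) can fail by a power of $n$ at every sample size. However, a single design cannot be as unfavorable as possible at all scales simultaneously. We bound the persistent loss from both sides for every $s$, and we compute it exactly when $1/\max_i s_i+1/\min_i s_i\ge1$.

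### 1.1. The Class of Regression Functions

Throughout, $d\ge2$ and $s_1\ge\dots\ge s_d>0$. We translate the cube so that $t=0$, and fix a rectangle $I=I(0,\delta)$ inside it.

**Definition 1** (GK). The class $\mathcal F$ consists of the functions $f$ for which there is a polynomial $P$, of degree less than $s_i$ in each $x_i$, such that
$$|f(x)|\le Q\quad\text{and}\quad|f(x)-P(x)|\le L\sum_{i=1}^d|x_i|^{s_i}\qquad\text{for all }x\in I .$$

We use the notation
$$\rho(x)=\max_i|x_i|^{s_i},\qquad w(\alpha)=\sum_i\frac{\alpha_i}{s_i},\qquad \mathcal A=\{\alpha\in\mathbb N^d:\ 0<w(\alpha)<1\},\qquad p=|\mathcal A| .$$
Thus $|x^\alpha|\le\rho(x)^{w(\alpha)}$. Let $\Pi$ be the span of $1$ and of the monomials $x^\alpha$, $\alpha\in\mathcal A$. For $P\in\Pi$, let $\|P\|$ be the largest absolute value of its coefficients.

### 1.2. Minimax Risk and Its Exponents

Fix $q>0$ and set
$$R_n(g)=\inf_{\tilde f_n}\sup_{f\in\mathcal F}\big(\mathbb E_{f,g}|\tilde f_n-f(0)|^q\big)^{1/q},$$
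$$\underline e(g)=\liminf_{n}\frac{-\log R_n(g)}{\log n},\qquad\overline e(g)=\limsup_{n}\frac{-\log R_n(g)}{\log n}.$$
The estimators in the infimum may use $g$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on any running index or scale.

## 2. ESTIMATION PROCEDURE

### 2.1. A Linear Estimator

Following Sacks and Ylvisaker (1978), we optimize the weights of a linear estimator directly. Consider vectors $a\in\mathbb R^n$ with $a_k=0$ whenever $X^{(k)}\notin I$, and put
$$B(a)=\Big|1-\sum_ka_k\Big|+\sum_{\alpha\in\mathcal A}\Big|\sum_ka_k(X^{(k)})^\alpha\Big|+\sum_k|a_k|\rho(X^{(k)}).$$
Let $\hat a$ minimize the strictly convex function $B(a)^2+\sum_ka_k^2$. The estimator $\hat f_n=\sum_k\hat a_kY_k$ does not depend on $g$.

### 2.2. The Associated Modulus

For $P\in\Pi$ and $0<\eta\le1$, define
$$E(P)=\int_I(|P|-\rho)_+^2\,dG,\qquad J(\eta)=\min\{E(P):\ \|P\|\le1,\ P(0)=\eta\},$$
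$$\omega_n=\max\{P(0):\ \|P\|\le1,\ E(P)\le1/n\}.$$
For $0\le\lambda\le1$ we have $E(\lambda P)\le\lambda^2E(P)$. Hence $J$ is nondecreasing, and
$$\omega_n\ge\eta\iff J(\eta)\le1/n.\tag{2}$$

## 3. ASSUMPTIONS ON THE DESIGN

### 3.1. The Small-Ball Condition

**Definition 2.** Let $\kappa>0$. A density belongs to $\mathcal G(\kappa)$ if $G(\rho\le r)=r^{\kappa+o(1)}$ as $r\to0$. It belongs to $\mathcal G^*(\kappa)$ if $G(\rho\le r)\asymp r^\kappa$.

The sets $\{\rho\le r\}$ are rectangles, and $\varphi_n\asymp\inf_r\{r+(nG(\rho\le r))^{-1/2}\}$. Therefore $\varphi_n=n^{-1/(2+\kappa)+o(1)}$ on $\mathcal G(\kappa)$.

Both explicit families of GK satisfy Definition 2. For instance, $g\propto\prod_i|x_i|^{r_i}$ has $\kappa=\sum_i(1+r_i)/s_i$. Every $g\in\mathcal G^*(\kappa)$ satisfies their Assumptions 2 and 3 for the given $s$, with $h_{n,i}^{s_i}\asymp n^{-1/(2+\kappa)}$.

### 3.2. Two Constants

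For $\mathcal B\subset\mathcal A$, list the weights $w(\alpha)$, $\alpha\in\mathcal B$, with multiplicity, as $w_1\le\dots\le w_m$. Put $w_0=0$, $w_{m+1}=1$, and
$$\Psi_{\mathcal B}(a)=\sum_{j=0}^m(w_{j+1}-w_j)\,a^{1-j},\qquad\tau(\mathcal B)=\frac1{\min_{a\ge1}\Psi_{\mathcal B}(a)} .$$
The function $\Psi_{\mathcal B}$ is convex, with $\Psi_{\mathcal B}(1)=1$ and $\Psi_{\mathcal B}'(1)=1-\sum_{j=1}^m(1-w_j)$. Hence $\tau(\mathcal B)\ge1$, and
$$\tau(\mathcal B)>1\iff\sum_{\alpha\in\mathcal B}(1-w(\alpha))>1.\tag{3}$$
Let $e_i$ denote the $i$th unit multi-index, and define
$$\mathcal A^-=\{\alpha\in\mathcal A:\alpha_d=0\},\qquad\mathcal A^+=\mathcal A\setminus\{e_d\},\qquad\tau^\pm=\tau(\mathcal A^\pm).$$

### 3.3. Two Families of Designs

Put $\lambda=\max(1,1/s_d)$. Take $r_0>0$ small enough for the laws below to be supported in $I$. Let $\zeta_1,\dots,\zeta_{d-1}$ be uniform on $[0,1]$, independent of each other and of the variable $W$ below.

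**Definition 3** (Tube). For $\tau\ge1$, let $W$ have distribution function $(r/r_0)^{\kappa\tau}$ on $(0,r_0]$. Then $G_0$ is the law of $X$, where
$$X_d=W^{1/s_d},\qquad X_i=W^\lambda\zeta_i\quad(i<d).$$

For the second family, suppose that $m=|\mathcal A^-|\ge1$. Let $r_k=e^{-U_k}$, where $U_k$ increases and $U_k-U_{k-1}\to\infty$. Choose positive integers $\nu_1,\dots,\nu_{d-1}$ such that the numbers $\nu\cdot\alpha$, $\alpha\in\mathcal A^-$, are distinct. Set
$$\theta_k=\frac1{1+(k\bmod m)},\qquad z_k=\big(\theta_k^{\nu_i}r_k^{1/s_i}\big)_{i<d}\in\mathbb R^{d-1}.$$

**Definition 4** (Staircase). Let $W$ have distribution function $(r/r_0)^\kappa$ on $(0,r_0]$. Then $G_1$ is the law of $X$, where
$$X_d=W^{1/s_d},\qquad X_i=z_{k,i}+W^\lambda\zeta_i\quad(i<d)\qquad\text{on }\{r_k<W\le r_{k-1}\}.$$

Both laws have densities, and under both $W\le\rho(X)\le CW$. Hence the densities of $G_1$ and of $(G_0+G_1)/2$ belong to $\mathcal G^*(\kappa)$.

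The staircase consists of thin parallel segments. A polynomial can equal $1$ at the origin and vanish along $m$ consecutive segments, so that the observations on those segments say almost nothing about $f(0)$. The tube adds just enough information to make the risk a pure power of $n$.

## 4. MAIN RESULTS

**Theorem 1.** *For every $s$, every $\kappa>0$ and every $\tau\in[1,\tau^-]$, there is a density $g\in\mathcal G^*(\kappa)$ such that*
$$R_n(g)\asymp n^{-1/(2+\kappa\tau)} .$$

**Theorem 2.** *For every $s$, every $\kappa>0$ and every $g\in\mathcal G(\kappa)$,*
$$\frac1{2+\kappa\tau^+}\le\overline e(g)\le\frac1{2+\kappa}.$$

The next proposition shows that ignorance of $g$ does not affect these rates. It is a version of the modulus of continuity principle of Donoho and Liu (1991) and Donoho (1994), and we include a proof for completeness.

**Proposition 1.** *Uniformly over all densities $g$, both $R_n(g)$ and the maximal risk of $\hat f_n$ over $\mathcal F$ are of order $\omega_n$.*

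Theorem 2 bounds the risk from above only along a subsequence. This restriction is necessary.

**Proposition 2.** *Every $g\in\mathcal G(\kappa)$ satisfies $\underline e(g)\ge1/(2+\kappa\max(s_1,1))$. If $s_1>1$, equality holds for some $g\in\mathcal G^*(\kappa)$.*

The two theorems match in the following cases.

**Corollary 1.** *Suppose that $1/s_1+1/s_d\ge1$. Then $\tau^-=\tau^+$, and for $\kappa,\vartheta>0$ the following are equivalent:*

1. *$R_n(g)=n^{-\vartheta+o(1)}$ for some $g\in\mathcal G(\kappa)$;*
2. *$R_n(g)\asymp n^{-\vartheta}$ for some $g\in\mathcal G^*(\kappa)$;*
3. *$\dfrac1{2+\kappa\tau^-}\le\vartheta\le\dfrac1{2+\kappa}$.*

**Corollary 2.** *Let $d\ge3$, and let $s$ and $\kappa>0$ be arbitrary. Then $\overline e(g)=1/(2+\kappa)$ for all $g\in\mathcal G(\kappa)$ if and only if*
$$\sum_{\alpha\in\mathcal A^-}(1-w(\alpha))\le1.\tag{4}$$
*When all the $s_i$ equal $s$, this condition reads $s\le(d-1)/(d-2)$.*

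**Corollary 3.** *Let all the $s_i$ equal $s\in(1,2]$, and let $d_0>0$. Consider the densities that give mass $\asymp h^{d_0}$ to the ball of radius $h$ around $t$. The polynomial minimax rates that occur among them are exactly $n^{-s'/(2s'+d_0)}$ with $s_*\le s'\le s$, where*
$$s_*=\begin{cases}s&\text{if }(s-1)(d-2)\le1,\\[3pt]\dfrac{d-1}{d-2}\,\big((s-1)(d-2)\big)^{1/(d-1)}&\text{otherwise.}\end{cases}$$

We add some comments.

- For $s=2$, we have $s_*=2$ if $d\le3$, $s_*\approx1.89$ if $d=4$, and $s_*\approx1.42$ if $d=10$. As $d\to\infty$, $s_*\to1$.

- GK let $\delta$ shrink with $n$, which only enlarges the class. So, when $s_1>1$, Proposition 2 shows that no estimator satisfies their upper bound on all of $\mathcal G^*(\kappa)$. When (4) fails, Theorem 1 gives a polynomial gap at all large $n$.

- In the isotropic case, even the probabilities of all rectangles centered at $t$ do not determine the rate. Apply the shear $x_i\mapsto x_i+x_d$, $i<d$, to the designs of Theorem 1, with $r_0$ small. It preserves $\Pi$ and changes $\rho$ and $\|\cdot\|$ by bounded factors, so it preserves the order of $\omega_n$. All coordinates now lie in $[X_d,3X_d]$. Thus $G(I(0,h))\asymp(\min_ih_i)^{\kappa s}$ for $h\in(0,1]^d$, whatever $\tau$ is. These designs satisfy Assumptions 2 and 3 of GK for every smoothness vector.

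- The densities of Theorem 1 are bounded when $\kappa\ge1/s_d+\lambda(d-1)$.

- When $1/s_1+1/s_d<1$, the constants $\tau^-$ and $\tau^+$ may differ. We have not determined the slowest polynomial rate in that case.

## 5. PROOFS OF THE RESULTS

The lemmas used here are stated in Section 6.

### 5.1. Proof of Theorem 1

By Proposition 1 and (2), it suffices to find $g\in\mathcal G^*(\kappa)$ with $J(\eta)\asymp\eta^{2+\kappa\tau}$ as $\eta\to0$.

If $\tau=1$, take $G=G_0$. If $\tau>1$, let $a>1$ minimize $\Psi_{\mathcal A^-}$, build the staircase with $U_k=U_0a^k$, and take $G=(G_0+G_1)/2$.

**Step 1. Lower bound on $J$.** Let $\|P\|\le1$ and $P(0)=\eta$, and put $\pi(v)=P(0,\dots,0,v)$. Under $G_0$,
$$|P(X)-\pi(X_d)|+\rho(X)\le CW .$$
Given $W\le r$, the variable $X_d/r^{1/s_d}$ has a density on $(0,1)$ that does not depend on $r$. Norms on polynomials of bounded degree are equivalent, so $\mathbb E[\pi(X_d)^2\mid W\le r]\ge c\eta^2$. Consequently,
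$$\big(\mathbb E[(|P|-\rho)_+^2(X)\mid W\le r]\big)^{1/2}\ge c\eta-Cr .$$
Taking $r$ to be a small multiple of $\eta$ gives $E(P)\ge c\eta^{2+\kappa\tau}$.

**Step 2. Upper bound on $J$.** If $\tau=1$, use the constant polynomial $\eta$. Otherwise, take $H_k$ and $\eta_k$ from Lemma 1. For $\eta\in(\eta_{k+1},\eta_k]$, set $P=c_0\eta H_k$, where $c_0$ is a small constant.

By Lemma 1, $\|P\|\le Cc_0\le1$. Hence moving the first $d-1$ coordinates by at most $W^\lambda\le W$ changes $P$ by at most $W/2$. Under $G_1$ there are three cases.

- If $W>r_{k-m}$, Lemma 1 gives $|P(X)|\le\rho(X)$.
- If $r_k<W\le r_{k-m}$, then $(X_1,\dots,X_{d-1})$ is within $W^\lambda$ of one of the zeros $z_{k-m+1},\dots,z_k$ of $H_k$. Again $|P(X)|\le\rho(X)$.
- If $W\le r_k$, Lemma 1 gives $|P(X)|\le C\eta$.

It follows that
$$\int(|P|-\rho)_+^2\,dG_1\le C\eta^2r_k^\kappa .\tag{5}$$
Now $-\log\eta_{k+1}=U_k\Psi_{\mathcal A^-}(a)=U_k/\tau^-$, so $r_k=\eta_{k+1}^{\tau^-}\le\eta^\tau$.

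Under $G_0$ we have $|P(X)|\le c_0\eta+W/2$, and so $(|P|-\rho)_+(X)\le\eta\mathbf 1_{\{W\le\eta\}}$. Adding the two contributions gives $J(c_0\eta)\le C\eta^{2+\kappa\tau}$. $\square$

**Remark.** The lower bound $cn^{-1/(2+\kappa\tau^-)}$ also holds over the usual anisotropic Hölder balls, where smoothness is required at every point. For $\tau^->1$, use $G_1$ alone, and increase $\lambda$ so that $\lambda\ge(1+\kappa/2)a^{m+1}$. With $r=r_{k-m}$, put
$$f(x)=P(x)\,\chi(x_1/r^{1/s_1},\dots,x_d/r^{1/s_d}),$$
where $\chi$ is smooth, is supported in $[-1,1]^d$, and satisfies $\chi(0)=1$. By (11) below, $f$ equals $c_0r$ times a function of the rescaled variables with bounded derivatives. It therefore lies in the ball for small $c_0$. Since $r_{k+1}\le\eta$,
$$\int f^2dG_1\le C(\eta^2r_k^\kappa+r^{2\lambda})\le C\eta^{2+\kappa\tau^-}.$$
Testing $f$ against $0$ gives the bound.

### 5.2. Proof of Theorem 2

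The constant polynomial gives $J(\eta)\le\eta^2G(\rho\le\eta)$, and hence $\overline e(g)\le1/(2+\kappa)$. If $s_1\le1$, the other inequality follows from Proposition 2.

Let $s_1>1$, and suppose that $\overline e(g)<1/(2+\kappa\tau^+)$. By Proposition 1 and (2), there are $\tau'>\tau>\tau^+$ such that
$$J(\eta)\le\eta^{2+\kappa\tau'}\quad\text{for all small }\eta.\tag{6}$$
We derive a contradiction by following the volumes of a shrinking family of convex bodies. The strategy is inspired by the study of uniform exponents in Diophantine approximation (Davenport and Schmidt, 1969; Schmidt and Summerer, 2013). No result from that theory is used.

Take the sequences $u_l$, $T_k$, $U_k=u_{l(k)}$ and the function $V\ge1$ constructed in Section 6. They satisfy $T_{k+1}=U_k/\tau$. Let $w_1\le\dots\le w_m$ be the weights of $\mathcal A^+$, and put $S_K=U_1+\dots+U_K$.

**Step 1. Choice of a path.** Fix a large $K$. Let $D$ be the continuous function on $[0,U_K]$ with $D(0)=0$, with slope $1$ on $(0,U_{K-m})$, and with slope $w_j$ on $(U_{K-j},U_{K+1-j})$ for $1\le j\le m$. It is increasing, concave and $1$-Lipschitz. Moreover,
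$$\int_0^{U_K}(D'(u)-w_j)_+\,du=D(U_{K+1-j})-w_jU_{K+1-j}.\tag{7}$$

**Step 2. Summation.** Apply Lemma 4 with $T=D(u_l)$ and $T'=D(u_{l+1})$, and sum over $l_*\le l<l(K)$.

The terms $\log V$ telescope. The first is $\log V(u_{l_*},u_{l_*})$, which does not depend on $K$, and the last is nonnegative. The constants add up to at most $Cl(K)=o(U_K)$, because $u_{l+1}-u_l\to\infty$. For each $j$, the positive parts add up to at most the integral in (7).

An index $k\le K$ is counted in $N$ at every step with $D(u_l)\ge T_k$ and $l\le l(k)-2$. The increments $T'-T$ over those steps add up to at least
$$D(U_k)-T_k-2\max_{l<l(k)}(u_{l+1}-u_l).$$
The maximum is $o(U_k)$ as $k\to\infty$ and does not depend on $K$. Therefore
$$\sum_{k\le K}\big(D(U_k)-T_k\big)\le\sum_{j=1}^m\big(D(U_{K+1-j})-w_jU_{K+1-j}\big)+o(S_K).$$
We have $D(U_k)=U_k$ for $k\le K-m$, and $\sum_{k\le K}T_k=T_1+S_{K-1}/\tau$. After cancellation,
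$$\sum_{j=0}^m(w_{j+1}-w_j)S_{K-j}=S_{K-m}+\sum_{j=1}^mw_jU_{K+1-j}\le\frac{S_{K-1}}\tau+o(S_K).\tag{8}$$

**Step 3. Conclusion.** Since $w_1>0$, inequality (8) shows that $a=\limsup_K S_K/S_{K-1}$ lies in $[1,\infty)$. For each $j\ge1$ we have $S_{K-j}/S_{K-1}\ge a^{1-j}-o(1)$.

Divide (8) by $S_{K-1}$, and let $K\to\infty$ along a subsequence on which $S_K/S_{K-1}\to a$. All the coefficients are nonnegative, so $\Psi_{\mathcal A^+}(a)\le1/\tau$. This contradicts $\tau>\tau^+$. $\square$

### 5.3. Proof of Proposition 1

Write $\omega=\omega_n$.

**Lower bound.** Let $P$ attain $\omega$. For small $c$, the function $f=c\,\mathrm{sign}(P)(|P|-\rho)_+\mathbf 1_I$ belongs to $\mathcal F$, and $f(0)=c\omega$. The Kullback divergence between the laws of the sample under $f$ and under $0$ is $nc^2E(P)/(2\sigma^2)\le c^2/(2\sigma^2)$. The two-point method (Tsybakov, 2009, Chapter 2) gives $R_n(g)\ge c'\omega$.

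**Upper bound.** The polynomial in Definition 1 is uniformly bounded on $I$, so its coefficients are bounded. Monomials with $w(\alpha)\ge1$ are at most $\rho$ in absolute value on $I$. Thus every $f\in\mathcal F$ satisfies $|f-P|\le C\rho$ on $I$ for some $P\in\Pi$ with $\|P\|\le C$.

The conditional $L^q$ risk of $\sum_ka_kY_k$ is therefore at most $C(B(a)^2+\sum_ka_k^2)^{1/2}$. By the definition of $\hat a$, it suffices to bound this quantity in $L^q$ for one choice of $a$.

By scaling, $P(0)\le\omega(1+nE(P))$ whenever $\|P\|\le1$. Let $P_*$ maximize the concave differentiable function $P(0)-\omega nE(P)$ over $\|P\|\le1$, and put
$$\psi=2\omega n\,\mathrm{sign}(P_*)(|P_*|-\rho)_+\mathbf 1_I .$$
The first-order condition says that, for all $\|P\|\le1$,
$$P(0)-\int\psi P\,dG\le P_*(0)-\int\psi P_*\,dG=P_*(0)-2\omega nE(P_*)-\int|\psi|\rho\,dG .$$
Taking the supremum over $P$ gives
$$\Big|1-\int\psi\,dG\Big|+\sum_{\alpha\in\mathcal A}\Big|\int\psi x^\alpha dG\Big|+\int|\psi|\rho\,dG+\omega nE(P_*)\le\omega.\tag{9}$$
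In particular $\int\psi^2dG\le4\omega^2n$. Also $|\psi|\le C\omega n$.

Take $a_k=\psi(X^{(k)})/n$. Each sum in $B(a)$ has independent terms bounded by $C\omega$, and variance at most $4\omega^2$. Bernstein's inequality and (9) give $\|B(a)\|_{L^q}\le C\omega$. The sum $\sum_ka_k^2/\omega^2$ has bounded nonnegative terms and mean at most $4$, so its moments are bounded too. $\square$

### 5.4. Proof of Proposition 2

Put $\bar s=\max(s_1,1)$. If $\|P\|\le1$ and $P(0)=\eta$, then $|P|-\rho\ge\eta/2$ on $\{\rho\le c\eta^{\bar s}\}$. Hence $J(\eta)\ge\eta^{2+\kappa\bar s+o(1)}$, which proves the inequality.

For $s_1>1$, take $G=G_1$ with $U_k=U_0\,(k+1)!$. The smallest weight in $\mathcal A^-$ is $1/s_1$, so $-\log\eta_k\sim U_k/s_1$. The proof of (5) did not use the particular form of $U_k$. It gives $J(c_0\eta_k)\le\eta_k^{2+\kappa s_1+o(1)}$, and we conclude by (2) and Proposition 1. $\square$

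### 5.5. Proofs of Corollaries 1–3

If $\alpha_d\ge1$ and $\alpha\ne e_d$, then $w(\alpha)\ge1/s_1+1/s_d$. Under the hypothesis of Corollary 1, this gives $\mathcal A^-=\mathcal A^+$. Theorems 1 and 2 then yield the equivalences.

For Corollary 2, suppose first that (4) fails. Then $\tau^->1$ by (3), and Theorem 1 provides a density with a smaller exponent.

Now suppose that (4) holds. If $s_d>1$, then $e_1,e_2\in\mathcal A^-$ because $d\ge3$. Thus (4) forces $1/s_1+1/s_2\ge1$, and hence $1/s_1+1/s_d\ge1$. The last inequality also holds if $s_d\le1$. In both cases $\tau^+=\tau^-=1$, and Theorem 2 applies.

In the isotropic case, the sum in (4) equals $(d-1)(1-1/s)_+$ for $s\le2$, and it exceeds $1$ for $s>2$. This gives the stated threshold.

In Corollary 3 we have $\kappa=d_0/s$ and $s\Psi_{\mathcal A^-}(a)=a+(s-1)a^{2-d}$. The minimum of this function over $a\ge1$ is $s_*$. Apply Corollary 1 with $s'=s/\tau$. $\square$

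## 6. TECHNICAL LEMMAS

In the first lemma, $w_1\le\dots\le w_m$ are the weights of $\mathcal A^-$, and $r_k$, $z_k$ are as in Section 3.3.

**Lemma 1.** *Put $\eta_k=\prod_{j=0}^mr_{k-j}^{\,w_{j+1}-w_j}$. For all large $k$, there is $H_k\in\Pi$, not depending on $x_d$, which equals $1$ at the origin and vanishes at $z_{k-m+1},\dots,z_k$. It satisfies:*

- *$\eta_k\|H_k\|\le C$;*
- *$\eta_k|H_k(x)|\le C\rho(x)$ whenever $\rho(x)\ge r_{k-m}$;*
- *for each fixed $C'$, $|H_k(x)|\le C$ whenever $\rho(x)\le C'r_k$.*

For the remaining lemmas, write $\Phi(x)=(x^\alpha)_{\alpha\in\mathcal A}$.

**Lemma 2.** *Let $s_1>1$ and $g\in\mathcal G(\kappa)$. Assume (6), and let $1<\tau<\tau'$. There exist $\varepsilon>0$ and points $x_l\in I$ such that $u_l=-\log\rho(x_l)$ increases, $u_{l+1}-u_l\to\infty$, $u_{l+1}/u_l\to1$, and the following holds. Set*
$$y_l=\Phi(x_l)-\Phi(x_{l+1}),\qquad\mathcal K_T=\{b\in[-1,1]^{\mathcal A}:\ |b\cdot y_l|\le e^{-\min(u_l,T)}\text{ for all }l\}.$$
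*For every large $T$, there are $b\in\mathcal K_T$ and an index $l$ with $u_l>\tau T$ such that*
$$b\cdot y_l=e^{-T},\qquad|b\cdot y_j|\le e^{-\varepsilon T}e^{-\min(u_j,T)}\quad\text{whenever }u_j\le\tau T .$$

The sets $\mathcal K_T$ are convex, symmetric and decreasing in $T$. Also $|y_{l,\alpha}|\le2e^{-w(\alpha)u_l}$.

For a bounded set $\mathcal S\subset\mathbb R^{\mathcal A}$ and $\mathcal B\subset\mathcal A$, consider all matrices whose rows belong to $\mathcal S$. Let $\mathcal V_{\mathcal B}(\mathcal S)$ be the supremum of the absolute values of their minors, of any order, with columns in $\mathcal B$. The empty minor counts and equals $1$.

**Lemma 3.** *Suppose that $|y_\alpha|\le4$ for all $\alpha$, and that $|b\cdot y|\le2$ for all $b\in\mathcal S$. The following hold with $C$ depending only on $p$.*

*(a) If $|y_\beta|\ge1/2$, then $\mathcal V_{\mathcal A}(\mathcal S)\le C\,\mathcal V_{\mathcal A\setminus\{\beta\}}(\mathcal S)$.*

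*(b) If $y$ vanishes outside $\mathcal B$, then $|b'\cdot y|\,\mathcal V_{\mathcal B}(\mathcal S)\le C\,\mathcal V_{\mathcal B}(\mathcal S\cup\{b'\})$ for every $b'\in\mathbb R^{\mathcal A}$.*

In the setting of Lemma 2, fix a small $\varepsilon_0>0$ depending only on $p$. Choose $l_*$ so that
$$4e^{-(u_{l+2}-u_{l+1})/s_1}\le\varepsilon_0\qquad\text{for }l\ge l_* .$$
Then choose a large $T_1>u_{l_*}$ with $e^{-\varepsilon T_1}\le\varepsilon_0$. Given $T_k$, let $b_k$ and $l(k)$ be provided by Lemma 2 at $T=T_k$, and put
$$U_k=u_{l(k)},\qquad T_{k+1}=U_k/\tau .$$
Since $U_{k+1}>\tau T_{k+1}=U_k$, both sequences increase to infinity. Finally, define
$$V(T,u)=\mathcal V_{\mathcal A}\big(\{(e^{T-w(\alpha)u}b_\alpha)_{\alpha}:\ b\in\mathcal K_T\}\big)\in[1,\infty).$$

**Lemma 4.** *Let $l\ge l_*$ and $0\le T\le T'\le u_{l+1}$. Let $N$ be the number of indices $k$ with $T_k\le T$ and $l(k)\ge l+2$. Then*
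$$\log V(T',u_{l+1})+N(T'-T)\le\log V(T,u_l)+\sum_{\alpha\in\mathcal A^+}\big(T'-T-w(\alpha)(u_{l+1}-u_l)\big)_++C,$$
*where $C$ depends only on $p$.*

## 7. APPENDIX

### 7.1. Proof of Lemma 1

Enumerate $\mathcal A^-$ as $\alpha^1,\dots,\alpha^m$, with $w(\alpha^i)=w_i$. We look for $H_k=1+\sum_ic_ix^{\alpha^i}$. The matrix of the interpolation problem has entries
$$z_{k+1-j}^{\alpha^i}=\theta_{k+1-j}^{\,\nu\cdot\alpha^i}\,r_{k+1-j}^{\,w_i},\qquad1\le j,i\le m .$$

By the rearrangement inequality, the largest product of powers of the $r$'s in its determinant is $\prod_jr_{k+1-j}^{w_j}$. It comes from the permutations that only exchange equal weights. All other terms are negligible in comparison, because $U_k-U_{k-1}\to\infty$.

The coefficient of the leading product factors over the groups of equal weights. Each factor is a generalized Vandermonde determinant $\det(\theta_{k+1-j}^{\nu\cdot\alpha^i})$ with distinct positive nodes and distinct exponents. It is nonzero by Descartes' rule of signs, and it takes finitely many values as $k$ varies. For large $k$, the full determinant is therefore at least $c\prod_jr_{k+1-j}^{w_j}$ in absolute value.

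Replace the $i$th column by ones. Rearrangement bounds the resulting determinant by
$$C\prod_{j\le i}r_{k+1-j}^{w_{j-1}}\prod_{j>i}r_{k+1-j}^{w_j}.$$
Cramer's rule now gives
$$|c_i|\le C\prod_{j=0}^{i-1}r_{k-j}^{-(w_{j+1}-w_j)}\le Cr_k^{-w_i},\tag{10}$$
and hence
$$\eta_k|c_i|\le C\prod_{j=i}^mr_{k-j}^{\,w_{j+1}-w_j}\le Cr_{k-m}^{1-w_i}.\tag{11}$$
The three bounds follow from (10), (11), $\eta_k\le r_{k-m}$ and $|x^{\alpha^i}|\le\rho(x)^{w_i}$. $\square$

### 7.2. Proof of Lemma 2

Choose $\tau''\in(\tau,\tau')$, and then $\gamma>0$ with $\kappa\tau'-2\gamma>\kappa\tau''$ and $\tau(1+\gamma)<\tau''$.

For each large integer $M$, let $P_M$ attain $J(e^{-M})$. By (6) and Chebyshev's inequality, the set
$$Z_M=\{x\in I:\ |P_M(x)|>\rho(x)+e^{-(1+\gamma)M}\}$$
has probability at most $e^{-(\kappa\tau'-2\gamma)M}$.

**Choice of the points.** Start from a large $\mu_1$. Let $\mu_{j+1}$ be the least $\mu\ge\mu_j+\sqrt{\mu_j}$ such that
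$$G(\rho\le e^{-\mu})\le\tfrac12G(\rho\le e^{-\mu_j}).$$
Since $g\in\mathcal G(\kappa)$, we have $\mu_{j+1}/\mu_j\to1$.

The shell $\{e^{-\mu_{j+1}}<\rho\le e^{-\mu_j}\}$ has probability $e^{-(\kappa+o(1))\mu_j}$. For large $\mu_j$, this exceeds $\sum_{M\ge\mu_j/\tau''}G(Z_M)$. We can therefore pick $x_l$ in the shell of index $j=2l$, outside all these $Z_M$. The sequence $u_l$ has the stated properties, and
$$|P_M(x_l)|\le e^{-u_l}+e^{-(1+\gamma)M}\qquad\text{whenever }u_l\le\tau''M.\tag{12}$$

**Choice of $b$.** For large $T$, put $M=\lceil T/(1+\gamma)\rceil$ and write $P_M=e^{-M}+b^0\cdot\Phi$. If $u_j\le\tau T$, then $u_{j+1}\le\tau''M$. So (12) gives
$$|b^0\cdot y_j|\le4e^{-\min(u_j,T)}\qquad\text{whenever }u_j\le\tau T.\tag{13}$$

Let $l_0$ and $l_1$ be the first indices with $u_{l_0}\ge T$ and $u_{l_1}\ge s_1T$. Then $u_{l_0}\le\tau T$, and (12) gives $|b^0\cdot\Phi(x_{l_0})|\ge e^{-M}-2e^{-T}$. Every weight is at least $1/s_1$, so $|b^0\cdot\Phi(x_{l_1})|\le pe^{-T}$. Moreover $l_1=o(T)$. By telescoping, some $l\in[l_0,l_1)$ satisfies $|b^0\cdot y_l|\ge e^{-M}/(2T)$.

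Fix $0<\varepsilon<\gamma/(1+\gamma)$. For large $T$,
$$\Lambda:=\sup_l|b^0\cdot y_l|\,e^{\min(u_l,T)}\ge\frac{e^{T-M}}{2T}\ge4e^{\varepsilon T}.$$
The supremum is attained, since $y_l\to0$. By (13), it is attained at an index with $u_l>\tau T$. The vector $b=\pm b^0/\Lambda$ has all the required properties. $\square$

### 7.3. Proof of Lemma 3

(a) In a minor containing the column $\beta$, substitute
$$b_\beta=\Big(b\cdot y-\sum_{\alpha\ne\beta}y_\alpha b_\alpha\Big)\Big/y_\beta$$
and use multilinearity. Each term indexed by $\alpha$ is zero or a bounded multiple of a minor that avoids $\beta$. The remaining term has a column with bounded entries. Expanding along that column produces smaller minors that avoid $\beta$.

(b) Let $\Delta$ be a minor with rows in $\mathcal S$ and columns in $\mathcal B$. Border its matrix by the row $b'$ and by the column of scalar products with $y$. This column is a bounded combination of columns in $\mathcal B$, so the bordered determinant is at most $C\mathcal V_{\mathcal B}(\mathcal S\cup\{b'\})$ in absolute value.

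Expanding along the new column gives $\pm(b'\cdot y)\Delta$, plus at most $p$ terms that are each bounded by $2\mathcal V_{\mathcal B}(\mathcal S\cup\{b'\})$. The claim follows. $\square$

### 7.4. Proof of Lemma 4

Write $u=u_{l+1}$ and $y=y_{l+1}$. Call an index $k$ *active* if it is counted in $N$. Active indices satisfy
$$T_k\le T\le T'\le u<U_k .$$

**Step 1. Removing one coordinate.** Suppose first that $s_d>1$. Choose $i$ with $|x_{l+1,i}|^{s_i}=e^{-u}$. Then $e_i\in\mathcal A$ and $|y_{e_i}|\ge e^{-u/s_i}/2$. Put $\mathcal B=\mathcal A\setminus\{e_i\}$ and, for active $k$,
$$v_k=y_{l(k)}-\gamma_k\,y,\qquad\gamma_k=y_{l(k),e_i}/y_{e_i}.$$
By the choice of $l_*$, $|\gamma_k|\le4e^{-(U_k-u)/s_i}\le\varepsilon_0$.

If $s_d\le1$, put $\mathcal B=\mathcal A=\mathcal A^+$, $\gamma_k=0$ and $v_k=y_{l(k)}$.

In both cases $v_k$ vanishes outside $\mathcal B$, and
$$|v_{k,\alpha}|\le4e^{-w(\alpha)u},\qquad|b\cdot v_k|\le2e^{-T'}\quad\text{for }b\in\mathcal K_{T'}.\tag{14}$$

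**Step 2. Dual vectors.** For active $k$, the vector $e^{T_k-T}b_k$ belongs to $\mathcal K_T$, because $\min(u_j,T)-\min(u_j,T_k)\le T-T_k$ for all $j$.

Consider the matrix $\Gamma_{kj}=e^{T_k}b_k\cdot v_j$, indexed by active $k$ and $j$. Its entries are within $\varepsilon_0$ of the numbers $e^{T_k}b_k\cdot y_{l(j)}$. These numbers are at most $1$ in absolute value, and they equal $1$ for $j=k$. For $j<k$ they are at most $\varepsilon_0$ in absolute value, since $T_k<U_j\le U_{k-1}=\tau T_k$.

Thus $\Gamma$ is entrywise within $2\varepsilon_0$ of a triangular matrix with unit diagonal and entries in $[-1,1]$. For $\varepsilon_0$ small, all its principal minors of order at most $p+1$ exceed $1/2$. The rank of $\Gamma$ is at most $p$, so $N\le p$, and $\Gamma^{-1}$ is bounded. Taking linear combinations, we obtain vectors $b_k'\in C\mathcal K_T$ with
$$b_k'\cdot v_j=e^{-T}\mathbf 1_{\{j=k\}}\qquad\text{for active }j,k.\tag{15}$$

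**Step 3. Comparison of minors.** Rescale coefficient vectors by $\hat b_\alpha=e^{T'-w(\alpha)u}b_\alpha$. Rescale $y$ and the $v_k$ by $\hat v_\alpha=e^{w(\alpha)u}v_\alpha$. Then $\hat b\cdot\hat v=e^{T'}b\cdot v$.

If $s_d>1$, Lemma 3(a) applied to $\hat y$ gives
$$V(T',u)\le C\,\mathcal V_{\mathcal B}(\widehat{\mathcal K}_{T'}).$$
If $s_d\le1$, this inequality is immediate.

Now adjoin the vectors $\hat b_k'$ to $\widehat{\mathcal K}_{T'}$ one at a time. By (14) and (15), Lemma 3(b) applies at each stage with $\hat v_k$, and it gains a factor $e^{T'-T}$. All the vectors involved lie in $C\widehat{\mathcal K}_T$, and $N\le p$. Hence
$$e^{N(T'-T)}V(T',u)\le C\,\mathcal V_{\mathcal B}(\widehat{\mathcal K}_T).$$

Compared with the scaling that defines $V(T,u_l)$, the column $\alpha$ of $\widehat{\mathcal K}_T$ carries the extra factor $\exp(T'-T-w(\alpha)(u-u_l))$. Therefore
$$\log\mathcal V_{\mathcal B}(\widehat{\mathcal K}_T)\le\log V(T,u_l)+\sum_{\alpha\in\mathcal B}\big(T'-T-w(\alpha)(u-u_l)\big)_+ .$$
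Either $\mathcal B=\mathcal A^+$, or $\mathcal B$ is obtained from $\mathcal A^+$ by replacing $e_i$ with $e_d$. Since $w(e_d)\ge w(e_i)$, the sum over $\mathcal B$ is at most the sum over $\mathcal A^+$. $\square$
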